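# Background Knowledge Makes Local Causal Discovery Local

Claude

*Autonomous unpublished manuscript*

## Abstract

Local causal discovery asks only for the edges at one target, but their orientations can depend on arbitrarily distant parts of the graph. Schubert et al. (2026) observe that local methods become cheaper when background knowledge covers a random fraction of the variable pairs. We ask how far a method must still look. If each orientation is known independently with probability $\rho$, we prove that the ball of radius $r\ge3$ gives the correct answer except with probability at most $(1-\rho)^r$. This holds for every DAG, whatever its size and degrees, and the bound is attained. We then determine the optimal number of conditional independence tests on DAGs with $n$ nodes and bounded degree. At every positive rate of knowledge below one it is $\Theta(n)$, achieved by an algorithm that never errs. At rate one it is sublinear, with a percolation threshold between constant and polynomial cost. Allowing a fixed error probability makes the cost at rate one constant.

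## 1 Introduction

To estimate the effects of a treatment $T$, it is enough to know which sets of variables can be its parents. Local causal discovery methods such as MB-by-MB (Wang et al., 2014) and LDECC (Gupta et al., 2023) aim to find these sets without learning the whole graph. The computation need not stay near $T$, however. A v-structure at the far end of a long path orients the entire path, so declaring an edge undirected means ruling out such a structure everywhere upstream.

Schubert et al. (2026) build background knowledge (BK) about adjacencies, orientations and gaps into these methods, and evaluate them with BK sampled at a given *rate*. Their MB-by-MB-BK is complete, but it explores everything connected to $T$ by undirected edges. Their LDECC-BK cannot use distant orientations and is incomplete. Their experiments show that local methods gain most from known orientations.

In this work we ask: **at a given rate of BK, how local is local causal discovery?** Knowledge has two opposing effects here. Each known orientation is a new possible source of long-range influence, and it can also make the graph behind it irrelevant.

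We show that the second effect always wins, and we find the exact worst-case rate of decay (Thm. 3.1). Everything beyond distance three can be summarized by at most one extra orientation (Thm. 3.2). We use this to design two algorithms (Thms. 3.3 and 3.4), and prove that they use the optimal number of conditional independence (CI) tests up to constants (Thm. 3.5). In the sampling scheme of Schubert et al., they improve on the worst case of MB-by-MB-BK by a polynomial factor at every positive rate, for every degree bound of at least four.

## 2 Background

Let $D$ be a DAG on $n$ nodes $\mathbf V$, with target $T$. We write $Pa$, $Ch$, $Adj$, $An$ and $MB$ for parents, children, adjacent nodes, ancestors and the Markov blanket. Each node is its own ancestor. A set is *ancestral* if it contains the parents of its members. The induced subgraph on $\mathbf U$ is $D[\mathbf U]$. Distances $d$ and connectivity refer to the skeleton, and $Ball(\mathbf K,r)$ is the set of nodes within distance $r$ of $\mathbf K$.

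A *v-node* is a node with two non-adjacent parents. A DAG without v-nodes is *moral*. The *moral graph* of a DAG is its skeleton with any two parents of a common child joined. A path is *chordless* if only its consecutive nodes are adjacent.

We assume causal sufficiency, faithfulness and oracle CI tests. A test $X\perp Y\mid\mathbf S$ concerns two single variables and has order $|\mathbf S|$. We use the following known facts.

* **(F1)** Two DAGs are Markov equivalent iff they have the same skeleton and v-structures (Verma and Pearl, 1990).
* **(F2)** An edge $X\to Y$ is *covered* if $Pa(Y)=Pa(X)\cup\{X\}$. Reversing a covered edge gives an equivalent DAG. Any two equivalent DAGs are linked by a sequence of such reversals that reverses each differing edge once and no other edge (Chickering, 1995).
* **(F3)** $X\perp Y\mid\mathbf S$ iff $\mathbf S$ separates $X$ from $Y$ in the moral graph of $D[An(\{X,Y\}\cup\mathbf S)]$ (Lauritzen et al., 1990). Hence an inclusion-minimal separating set lies in $An(\{X,Y\})$. Also, if adding $W$ to a separating set destroys the separation, then $W\notin An(X)$.
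* **(F4)** The parents of a node separate it from each of its other non-descendants. Moreover, $Y\in MB(X)$ iff $X$ and $Y$ are dependent given all other nodes (Spirtes et al., 2000; Pellet and Elisseeff, 2008).

**Knowledge.** The BK $\mathcal B$ consists of true gaps, adjacencies and orientations. An edge is *given* if its orientation is in $\mathcal B$.

In *random BK*, pairs are treated independently. Each pair is revealed with probability $\lambda$, the rate. A revealed edge comes with its orientation with probability $\rho/\lambda$. Thus each edge is given with probability $\rho$. We assume $0<\rho<1$ and $\rho\le\lambda\le1$, and put $q=1-\rho$. The case $\rho=\lambda/2$ is the scheme of Schubert et al. with independent sampling. Rate $\lambda=1$ means that the skeleton is known. The DAG is arbitrary and is fixed before $\mathcal B$ is drawn.

**The task.** Let $[D]_{\mathcal B}$ be the set of DAGs equivalent to $D$ that contain all given edges. The MPDAG directs exactly the edges on which these DAGs agree (Meek, 1995). For $\mathbf U\supseteq Ball(T,1)$, restrict $\mathcal B$ to $\mathbf U$ and define
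$$\mathcal P(\mathbf U)=\{Pa_{H}(T): H\in[D[\mathbf U]]_{\mathcal B}\}.$$
Local discovery must output $Adj(T)$ and $\mathcal P(\mathbf V)$. These determine the parents, children and siblings of $T$ in the MPDAG, and the parent adjustment sets for its possible effects.

By (F1), $\mathcal P(\mathbf V)\subseteq\mathcal P(\mathbf U)$, so reasoning inside $\mathbf U$ is always sound. We call $\mathbf U$ *complete* if equality holds.

When counting tests, we assume a known degree bound $\Delta\ge3$. Hidden constants depend only on $\Delta,\lambda,\rho$. By (F4), non-adjacent nodes $X,Y$ are separated by a subset of $MB(X)$ or $MB(Y)$, and indeed by a subset of $Adj(X)$ or $Adj(Y)$. So the skeleton and v-structures of $D[\mathbf U]$, and hence $\mathcal P(\mathbf U)$, can be learned with $O(n|\mathbf U|)$ tests. With a known skeleton, $O(|\mathbf U|)$ tests suffice.

## 3 Locality of Causal Discovery with BK

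All results of this section are proved in App. A.

### 3.1 How Far to Look

**Example 3.1.** Take $A\to X_r\leftarrow A'$ followed by $X_r\to\dots\to X_1\to T$. The only possible parent set is $\{X_1\}$. If none of the $r$ path edges is given, then $Ball(T,r)$ also allows the empty set. So without BK no fixed radius suffices, and with random BK this ball is incomplete with probability $q^r$.

In a general DAG, many edges meet at $T$ and many paths lead there. Moreover, a given edge on a directed path into $T$ may carry no information about $T$.

**Example 3.2.** Take $X_r\to\dots\to X_0=T$ and add a detour $X_i\to Y_i\to X_{i-1}$ beside every edge. Let all edges $X_i\to Y_i$ be given. Reversing all other edges yields a DAG in $[D]_{\mathcal B}$ in which $T$ has no parents.

Nevertheless, Ex. 3.1 is the worst case.

**Theorem 3.1.** *For every DAG, every target and every $r\ge3$, random BK satisfies*
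$$\Pr[\,Ball(T,r)\text{ is incomplete}\,]\le(1-\rho)^r .$$
*Equality holds in Ex. 3.1.*

For instance, if half of the orientations are known, radius seven is correct with probability above $99\%$ on every DAG.

We can also describe what the distant graph contributes.

**Definition 3.1.** An *incoming path* is a chordless directed path $W_0\to\dots\to W_\ell=T$ with $\ell\ge2$. Its edge $W_{\ell-2}\to W_{\ell-1}$ is called an *entering edge*. An *anchor* is an incoming path whose first edge is given or belongs to a v-structure.

By Meek's first rule, an anchor is present in every DAG of $[D]_{\mathcal B}$. In particular, its entering edge is directed in the MPDAG.

**Theorem 3.2.** *Let $\mathcal B$ be any BK that is true of $D$.*

1. *If $T$ is a v-node or $D$ has no anchor, then $Ball(T,3)$ is complete.*
2. *If an entering edge is directed in the MPDAG, then adding it to $\mathcal B$ leaves $\mathcal P(\mathbf V)$ unchanged and makes $Ball(T,3)$ complete.*

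So the only non-local work is to find one anchor or to rule out all of them.

### 3.2 Anchor-BK

A Markov blanket costs $n-1$ tests, so a linear budget pays for only constantly many full blankets. Anchor-BK instead follows candidate incoming paths and passes each unseen variable to *at most one* continuation. Blankets are computed only within these shrinking pools.

A candidate is extended no further once its newest pair is *settled*, meaning that $\mathcal B$ lists the pair as a gap or as an orientation. Such knowledge either refutes the candidate or makes its continuation irrelevant. Since most candidates are not real paths, we draw conclusions only from certificates.

**Definition 3.2.** A *certificate* is a sequence $W_0,\dots,W_\ell=T$ with $\ell\ge2$ for which $\mathcal B$ and the performed tests show that:

* **(C1)** $W_0\to W_1$ is given, or $W_0\perp Y\mid\mathbf S$ and $W_0\not\perp Y\mid\mathbf S\cup\{W_1\}$ for some $Y,\mathbf S$;
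* **(C2)** for $0<i<\ell$, the node $W_i$ lies in a minimal separating set of $W_{i-1}$ and $W_{i+1}$;
* **(C3)** $W_{\ell-1}$ is adjacent to $W_{\ell-2}$ and to $T$.

Fix an order on the nodes. Order sets first by size and then lexicographically. Below, $\mathbf Q$ is the pool and $\mathbf L$ is the set of nodes seen on the current branch. Each branch keeps its own copies of all sets.

**Algorithm 1: Anchor-BK.** Learn the skeleton and v-structures on $Ball(T,3)$. Call Visit$(T;\ \mathbf V\setminus\{T\};\ \{T\})$. If there is then a certificate, add $W_{\ell-2}\to W_{\ell-1}$ to $\mathcal B$. Output $Adj(T)$ and $\mathcal P(Ball(T,3))$.

Visit$(T_0,\dots,T_j;\ \mathbf Q;\ \mathbf L)$:

1. Using (F4), find all nodes within three steps of $T_j$ in the subgraph that $\mathbf Q\cup\mathbf L$ induces in the moral graph of $D$. Move those in $\mathbf Q$ to $\mathbf L$.
2. Perform all tests of order at most $\Delta$ among the nodes of $\mathbf L$.
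3. If $j\ge2$ and $\{T_{j-1},T_j\}$ is settled, return.
4. Let $\mathbf N_j$ be the nodes of $MB(T_j)\cap\mathbf L$ that step 2 did not separate from $T_j$.
5. For each $X\in\mathbf Q$, find the first subset of $\mathbf N_j$ that separates $X$ from $T_j$. Assign $X$ to the first node of this subset outside $\{T\}\cup\mathbf N_0\cup\dots\cup\mathbf N_{j-1}$. Discard $X$ if the subset or the node does not exist.
6. For each node $Y$ that was assigned a nonempty set $\mathbf Q_Y$, call Visit$(T_0,\dots,T_j,Y;\ \mathbf Q_Y;\ \mathbf L)$.

**Theorem 3.3.** *Anchor-BK is correct for every BK that is true of $D$. Under random BK it performs $O(n)$ tests in expectation.*

### 3.3 Geodesic-BK

With a known skeleton, most variables need never be tested. Suppose $T$ is not a v-node, and let $\mathbf C$ be its connected component after all v-nodes are deleted. For $X\in\mathbf C$, let $\pi(X)$ be the lexicographically first shortest path from $T$ to $X$ within $\mathbf C$. For a depth limit $r\in\{2,3,\dots,\infty\}$, call $X$ *live* if $\pi(X)$ has at most $r$ edges and none of them is given, except possibly the edge at $T$.

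**Algorithm 2: Geodesic-BK$(r)$.**

1. Set $\mathbf K=\{T\}$. Throughout, maintain the v-structures on $Ball(\mathbf K,3)$.
2. If $T$ is not a v-node, add live neighbours of $\mathbf K$ to $\mathbf K$ until none remain.
3. Output $Adj(T)$ and $\mathcal P(Ball(\mathbf K,3))$.

**Theorem 3.4.** *Suppose the skeleton is known. Then Geodesic-BK$(\infty)$ is always correct. Under random BK, Geodesic-BK$(r)$ errs with probability at most $q^{r-1}$. It can be run with an expected*
$$O\Big(\sum_{X:\ d(T,X)\le r}q^{\,d(T,X)}\Big)$$
*tests, each of order at most $\Delta$.*

### 3.4 Optimality

Let $N(n,\delta)$ be the least worst-case expected number of tests of a local discovery algorithm that errs with probability at most $\delta$ on each DAG with $n$ nodes and degree at most $\Delta$. Probabilities and expectations are over the random BK and any randomness of the algorithm. Put
$$b=\Delta-1,\qquad\gamma=\frac{\log(bq)}{\log b}<1,\qquad\kappa=\frac{\log(bq)}{\log(1/q)} .$$

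**Theorem 3.5.** *There is $\delta_0>0$, depending only on $\lambda$ and $\rho$, such that for all $n\ge\Delta^2$ and $0\le\delta\le\delta_0$,*
$$N(n,\delta)=\begin{cases}\Theta(n)&\lambda<1,\\ \Theta(1)&\lambda=1,\ bq<1,\\ \Theta(\min\{\log n,\ \log(1/\delta)\})&\lambda=1,\ bq=1,\\ \Theta(\min\{n^{\gamma},\ \delta^{-\kappa}\})&\lambda=1,\ bq>1.\end{cases}$$

When $\lambda=1$ and $bq>1$, there are polynomially many places where a v-structure could be hidden behind edges that are not given. An exact algorithm must check them all. An algorithm with a small error probability can stop early, because a distant v-structure upstream of $T$ would very likely have produced a nearby anchor.

## 4 Related Work

The closest work is Schubert et al. (2026), from which we take the three types of BK and the rate model. Zheng et al. (2026) give a complete local algorithm with BK, which learns the whole undirected component of the target. Ahn et al. (2026) use BK in the local discovery of optimal adjustment sets. Perković et al. (2017) study a random fraction of known orientations by simulation. We know of no earlier bound on the radius, or on the optimal number of tests, in terms of the rate.

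Propagation along chordless paths goes back to Meek (1995). Safaeian et al. (2022) decompose the closure under Meek's rules to compute it faster, and Bang and Didelez (2023) use unshielded paths to compare tiered orderings. These are the closest structural precedents of Thm. 3.2. They start from a given equivalence class and do not bound the region that must be learned. Katz et al. (2019) study orientation when the DAG is random, whereas our DAG is worst-case.

Zhang et al. (2024) and Franquesa Monés et al. (2026) bound the number of tests for global testing and discovery in terms of clique sizes. Like theirs, our lower bounds use pairs of DAGs that few tests distinguish. Our certificates use the logic of minimal (in)dependences of Claassen and Heskes (2011). Our structural proofs rest on the covered reversals of Chickering (1995). The condition $bq=1$ is the classical critical point of a branching process.

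## 5 Comparison with MB-by-MB-BK

We compare worst cases analytically. Let $D_0$ be the complete $b$-ary tree of height $h=\lfloor\log_b n\rfloor-1$, directed away from its root $T$ and padded to $n$ nodes with isolated ones.

A path from $T$ with no given edge can be reversed, so it is undirected in the MPDAG. MB-by-MB-BK therefore computes the Markov blanket of every node on such a path. The expected number of these nodes is $\sum_{j\le h}(bq)^j$. Its Grow-Shrink routine tests each of them against every non-neighbour. So for $bq>1$ it performs $\Omega(n^{1+\gamma})$ tests in expectation.

For $\rho=\lambda/2$ and $\Delta\ge4$, we have $bq>1$ at every rate. With $\Delta=10$, the degree bound in the experiments of Schubert et al., the worst-case costs are:

| | $\lambda=0.2$ | $\lambda=1$ |
|---|---|---|
| MB-by-MB-BK | $\Omega(n^{1.95})$ | $\Omega(n^{1.68})$ |
| Optimum, no error | $\Theta(n)$ | $\Theta(n^{0.68\ldots})$ |
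| Optimum, small fixed error probability | $\Theta(n)$ | $\Theta(1)$ |

## 6 Conclusions

Any positive rate of known orientations makes the causal structure at a target a local property, up to an error that decays geometrically with the radius. A single path is the worst case. For bounded degree, this leads to the optimal number of CI tests at every positive rate, both for exact algorithms and for algorithms with a small error probability. App. B discusses the limits of these results.

## References

* S. W. Ahn, A. Leite, J. L. De Melo Costa, F. Popineau, B.-L. Doan, A. Rimmel (2026). Knowledge-informed local causal discovery of optimal adjustment sets. arXiv:2607.04447.
* C. W. Bang, V. Didelez (2023). Do we become wiser with time? On causal equivalence with tiered background knowledge. *UAI*.
* D. M. Chickering (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.
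* T. Claassen, T. Heskes (2011). A logical characterization of constraint-based causal discovery. *UAI*.
* M. Franquesa Monés, J. Zhang, C. Uhler (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
* S. Gupta, D. Childers, Z. C. Lipton (2023). Local causal discovery for estimating causal effects. *CLeaR*.
* D. Katz, K. Shanmugam, C. Squires, C. Uhler (2019). Size of interventional Markov equivalence classes in random DAG models. arXiv:1903.02054.
* S. L. Lauritzen, A. P. Dawid, B. N. Larsen, H.-G. Leimer (1990). Independence properties of directed Markov fields. *Networks* 20.
* C. Meek (1995). Causal inference and causal explanation with background knowledge. *UAI*.
* J.-P. Pellet, A. Elisseeff (2008). Using Markov blankets for causal structure learning. *JMLR* 9.
* E. Perković, M. Kalisch, M. H. Maathuis (2017). Interpreting and using CPDAGs with background knowledge. *UAI*.
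* R. Safaeian, S. Salehkaleybar, M. Tabandeh (2022). Fast causal orientation learning in directed acyclic graphs. arXiv:2205.13919.
* M. Schubert, T. Aslanidis, T. Claassen, S. Magliacane (2026). Integrating background knowledge for scalable causal discovery. arXiv:2607.10456.
* P. Spirtes, C. Glymour, R. Scheines (2000). *Causation, Prediction, and Search*. MIT Press.
* T. Verma, J. Pearl (1990). Equivalence and synthesis of causal models. *UAI*.
* C. Wang, Y. Zhou, Q. Zhao, Z. Geng (2014). Discovering and orienting the edges connected to a target variable in a DAG via a sequential local learning approach. *Computational Statistics & Data Analysis* 77.
* J. Zhang, K. Shiragur, C. Uhler (2024). Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759.
* Q. Zheng, Y. Liu, Y. He (2026). Local causal discovery with background knowledge. *IEEE TPAMI*; arXiv:2408.07890.

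## A Proofs

### A.1 Preliminary Lemmas

**Lemma A.1.** *The following hold in a moral DAG.*

* *(a) For every node $X$, the set $An(X)\cup Ch(X)$ is ancestral.*
* *(b) The subgraph on a connected set $\mathbf Y$ has a unique source $\sigma(\mathbf Y)$, which is an ancestor of all of $\mathbf Y$. If $X\notin\mathbf Y$ has a child but no parent in $\mathbf Y$, then $X\to\sigma(\mathbf Y)$.*
* *(c) If $X_0,\dots,X_k$ is a chordless path and $X_k$ is a proper ancestor of $X_0$, then $X_{k-1}\to\dots\to X_0$.*
* *(d) Every node of a chordless path is within distance one of any other path with the same ends.*

*Proof.* (a) Any other parent of a child of $X$ is adjacent to $X$.

(b) A shortest path in $\mathbf Y$ between two sources would contain a v-structure. For the second claim, $X$ is the unique source of $\mathbf Y\cup\{X\}$. So $\sigma(\mathbf Y)$ has a parent in that set, which must be $X$.

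(c) The path has no collider, so it consists of directed arms leaving some $X_m$. Acyclicity gives $m\ge1$. Suppose $m\le k-2$. All nodes of the path are ancestors of $X_0$. Let $A$ and $A'$ be the two neighbours of $X_m$ on the path, with $A$ earlier in a topological order. Then $A\ne X_0$, and $A\neq X_k$ because $m\le k-2$. So $A$ has a successor $B$ on its arm.

Let $\mathbf Y$ be the union of a directed path from $A'$ to $X_0$ and one from $B$ to $X_0$. This set is connected, its nodes come after $A$, and $\sigma(\mathbf Y)\in\{A',B\}$. By (b), both $X_m$ and $A$ are parents of $\sigma(\mathbf Y)$. Either choice of $\sigma(\mathbf Y)$ gives a chord.

(d) Suppose an interior node $X$ is at distance at least two from the other path. Then its two neighbours on the first path are joined by a path whose interior avoids $Ball(X,1)$. A shortest such path forms with $X$ a chordless cycle of length at least four. The topologically last node of this cycle is a v-node, a contradiction. ∎

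**Lemma A.2.** *The following hold in any DAG.*

* *(a) If $X_1\to\dots\to X_k$ contains no v-node, then a proper ancestor of $X_1$ that is adjacent to some $X_i$ is a parent of $X_1$.*
* *(b) A chordless path $W_1\to\dots\to W_\ell=T$ with $\ell\ge2$, whose only v-node is $W_1$, extends to an anchor by a parent of $W_1$.*

*Proof.* (a) By acyclicity the ancestor is a parent of $X_i$. If $i>1$, it is therefore adjacent to $X_{i-1}$. Repeat this argument.

(b) Two non-adjacent parents of $W_1$ cannot both be parents of $W_2$. By (a), one of them is adjacent to none of $W_2,\dots,W_\ell$. ∎

**Lemma A.3.** *Let $H$ be a DAG and let $H'$ be equivalent to $H[\mathbf Y]$. Let $R$ be a union of connected components of the graph of edges on which $H'$ and $H[\mathbf Y]$ differ. Suppose the two ends of each edge of $R$ have the same $H$-parents outside $\mathbf Y$. Then reversing $R$ in $H$ gives a DAG equivalent to $H$.*

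*Proof.* Take the sequence of covered reversals from $H[\mathbf Y]$ to $H'$ given by (F2). Reversals outside $R$ do not touch the nodes of $R$, so we may omit them. By the assumption on outside parents, each remaining reversal is also covered when performed in the whole graph. ∎

### A.2 Proof for Thm. 3.1

The next lemma is deterministic and underlies all our upper bounds.

**Lemma A.4.** *Suppose $\mathbf U\supseteq Ball(T,3)$ is incomplete, and let $H=D[\mathbf U]$. Then:*

* *(i) No node of $An_H(T)$ is a v-node of $H$.*
* *(ii) Some node of $An_H(T)$ has a $D$-parent outside $\mathbf U$.*
* *(iii) No edge of an incoming path of $H$ is given, except possibly its last edge.*
* *(iv) If $C\to P$ is the only entering edge of $H$, then $P\to T$ is not given.*

*Proof.* Choose a parent set in $\mathcal P(\mathbf U)\setminus\mathcal P(\mathbf V)$. Among the DAGs in $[H]_{\mathcal B}$ that realize it, let $H'$ differ from $H$ on the fewest edges. Call those edges *reversed*. No reversed edge is given, and some edge at $T$ is reversed.

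The set $\mathbf J=An_H(Pa_{H'}(T)\cup\{T\})$ is ancestral in $H$ and contains both ends of every reversed edge at $T$. By Lem. A.3, we obtain the same parent set by reversing only the component at $T$ of the reversed edges inside $\mathbf J$. By minimality, the reversed edges therefore form a connected graph on a node set $\mathbf Z$ with $T\in\mathbf Z\subseteq\mathbf J$.

Some $X^*\in\mathbf Z$ has a $D$-parent outside $\mathbf U$. Otherwise Lem. A.3 would let us reverse the same edges in $D$, and the parent set would be in $\mathcal P(\mathbf V)$. Note that $d(T,X^*)\ge3$.

We use the following observation.

> $(*)$ If $W\to X$ in both $H$ and $H'$, and the edge between $X$ and $Y$ is reversed, then $W\to Y$ in the DAG that contains $X\to Y$.

Indeed, the other DAG contains $W\to X\leftarrow Y$, which cannot be a v-structure by (F1). So $W$ and $Y$ are adjacent, and acyclicity gives the direction.

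*Claims (i) and (ii).* By $(*)$, a node outside $\mathbf Z$ with a child in $\mathbf Z$ is a parent of all of $\mathbf Z$. This would give $d(T,X^*)\le2$. Hence $\mathbf Z$ is ancestral in $H$.

Suppose $A\to X\leftarrow B$ is a v-structure of $H$ with $X\in\mathbf Z$. By $(*)$ and (F1), the property of being a common child of $A$ and $B$ in both DAGs spreads along reversed edges. It then holds for all of $\mathbf Z$, including $A$ itself, which is absurd. So $H[\mathbf Z]$ and $H'[\mathbf Z]$ are moral, and (i) follows.

By Lem. A.1(a), the set $An_H(T)\cup(Ch_H(T)\cap\mathbf Z)$ is ancestral. It contains $Pa_{H'}(T)$, so it contains $\mathbf J$ and hence $X^*$. Since $X^*$ is not adjacent to $T$, this proves (ii).

*Claim (iii).* Suppose an entering edge $C\to P$ is not reversed. We work within $\mathbf Z$. Let $\mathbf Z_1$ be the component of $C$ in $\mathbf Z\setminus Ball(T,1)$, and let $\mathbf S$ be the nodes outside $\mathbf Z_1$ that are adjacent to it. Then $P\in\mathbf S\subseteq Adj(T)$. Let $\mathbf Z_2$ be the component of $T$ in $\mathbf Z\setminus\mathbf S$. The sets $\mathbf Z_1$ and $\mathbf Z_2$ are disjoint, and no edge joins them.

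Consider either of $H[\mathbf Z]$ and $H'[\mathbf Z]$. The only neighbour of $C$ in the connected set $\mathbf Z_2\cup\{P\}$ is its child $P$. By Lem. A.1(b), $P$ is an ancestor of all of $\mathbf Z_2$. If $Y\to S$ for some $Y\in\mathbf Z_2$ and $S\in\mathbf S$, the same argument makes $S$ an ancestor of all of $\mathbf Z_1$. This gives a closed directed walk through $P,Y,S,C$, which is impossible.

So in both DAGs all edges between $\mathbf S$ and $\mathbf Z_2$ point into $\mathbf Z_2$, and none is reversed. This contradicts the connectivity of the reversed edges on $\mathbf Z$. Hence every entering edge is reversed. The earlier edges of an incoming path must then be reversed too, since $H'[\mathbf Z]$ has no v-structure. This proves (iii).

*Claim (iv).* Suppose $C\to P$ is the only entering edge and $P\to T$ is not reversed. The source of the clique $Pa_H(T)$ has a parent in $H$, as otherwise Lem. A.1(a) would give $d(T,X^*)\le2$. The edge from that parent is an entering edge, so the source is $P$.

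Let $\mathbf Y=\mathbf Z\cap Adj(P)\cap Ball(T,1)$. Every $Y\in\mathbf Y$ is an $H$-child of $P$. Any other $H$-parent of $Y$ lies in $\mathbf Z$ and is adjacent to $P$. It also lies in $Ball(T,1)$: this is trivial if $Y=T$, follows from morality if $T\to Y$, and follows from uniqueness of the entering edge if $Y\to T$. So $P$ is the only parent outside $\mathbf Y$ of each member of $\mathbf Y$.

By Lem. A.3, we may reverse just the reversed edges inside $\mathbf Y$. Both $Pa_H(T)$ and $Pa_{H'}(T)$ are cliques in $\mathbf Z$ containing $P$, so these edges include all reversed edges at $T$. We obtain the same parent set without reversing $C\to P$. This contradicts minimality. ∎

*Proof of Thm. 3.1.* Let $\mathbf U=Ball(T,r)$. Condition (ii) does not depend on $\mathcal B$. If it fails, $\mathbf U$ is always complete.

Otherwise fix a node as in (ii), which is at distance $r$ from $T$, and a shortest directed path in $H$ from it to $T$. This is an incoming path with at least $r$ edges. Mark all its edges except the last. If $H$ has an entering edge off this path, mark one such edge. If not, mark the last edge of the path.

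At least $r$ edges are marked, and they were chosen without reference to $\mathcal B$. If $\mathbf U$ is incomplete, none of them is given, by (iii) and (iv). This has probability at most $q^r$. Ex. 3.1 attains the bound. ∎

### A.3 Proof for Thm. 3.2

Adding an edge that is directed in the MPDAG does not change $[D]_{\mathcal B}$. So part 2 follows from Lem. A.4(iii). If $T$ is a v-node, part 1 follows from Lem. A.4(i).

Now suppose $T$ is not a v-node and there is no anchor. These properties, and the families $\mathcal P(\mathbf U)$, are the same for all members of $[D]_{\mathcal B}$. We may therefore take $D$ to be a member in which $T$ has the fewest ancestors. The graph $D[An(T)]$ is moral, since a shortest directed path from a v-node to $T$ would extend to an anchor by Lem. A.2(b).

We claim that $An(T)$ is a clique. If not, order it topologically. Let $\mathbf K$ be the longest initial segment that is a clique, and let $\mathbf Y$ be the rest. Every node of $\mathbf Y$ reaches $T$ within $\mathbf Y$. So $\mathbf Y$ is connected, and $\sigma(\mathbf Y)$ is its first node. Put $\mathbf S=Pa(\sigma(\mathbf Y))$ and $\mathbf R=\mathbf K\setminus\mathbf S$. Then $\mathbf R\neq\emptyset$, and by Lem. A.1(b) no node of $\mathbf R$ has a neighbour in $\mathbf Y$.

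Take any edge from $\mathbf R$ to a node $S\in\mathbf S$, and continue it by a shortest directed path from $S$ through $\mathbf Y$ to $T$. The result is an incoming path. As there is no anchor, the edge is not given.

Reverse all edges from $\mathbf R$ to $\mathbf S$. This reorders the ancestral clique $\mathbf K$, so by Lem. A.3 it yields a member of $[D]_{\mathcal B}$. The old set $An(T)$ is still ancestral, but the nodes of $\mathbf R$ no longer reach $T$. This contradicts the choice of $D$ and proves the claim.

Thus $An(T)\subseteq Ball(T,1)$. Condition (ii) of Lem. A.4 fails for $Ball(T,3)$, which is therefore complete. ∎

### A.4 Proof for Thm. 3.3

**Cost.** Learning $Ball(T,3)$ takes $O(n)$ tests. Consider the recursion tree obtained by omitting step 3. It depends only on $D$ and $T$. Step 5 ensures that the nodes $T_0,\dots,T_j$ of a call are distinct, so the tree is finite.

At any depth $j$ the pools are disjoint and nonempty. Hence there are at most $n$ calls at that depth, with total pool size at most $n$. The moral graph has degree at most $\Delta^2$, so $|\mathbf L|=O(j+1)$, and a call performs $O(|\mathbf Q|+(j+1)^{\Delta+2})$ tests.

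With step 3 restored, a call at depth $j\ge2$ occurs only if $j-2$ fixed distinct pairs are unsettled. Each pair is unsettled independently with probability at most $q$. The expected total is
$$O\Big(n\sum_{j\ge0}(j+1)^{\Delta+2}q^{\,j-2}\Big)=O(n).$$

**A certificate gives the correct output.** Work in any DAG of $[D]_{\mathcal B}$. By (C1) and (F3), $W_1\notin An(W_0)$. If $W_i\notin An(W_{i-1})$ with $0<i<\ell$, then (C2) and (F3) give $W_i\in An(W_{i+1})$, and hence $W_{i+1}\notin An(W_i)$. By induction and (C3), we have $W_{\ell-2}\to W_{\ell-1}\to T$. The ends of this path are non-adjacent by (C2). So the added edge is an entering edge that is directed in the MPDAG, and Thm. 3.2(2) applies.

**A certificate is found when needed.** By Thm. 3.2(1), it remains to treat the case where $T$ is not a v-node and an anchor exists. Assume for contradiction that no certificate is found.

Within a call, after step 1, call a node *explored* if its parents and grandparents lie in $\mathbf L$. An anchor whose nodes $W_1,\dots,W_\ell$ are explored becomes a certificate in step 2:

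* For (C2), a minimal separating subset of $Pa(W_{i+1})$ must contain $W_i$.
* For (C1), the ends of a v-structure $W_0\to W_1\leftarrow Y$ are separated by $Pa(W_0)$ or by $Pa(Y)$, and adding $W_1$ connects them.

All these tests lie within $\mathbf L$ and have order at most $\Delta$. Condition (C3) is read off from $Ball(T,3)$.

Let $\mathbf E\subseteq\mathbf L$ be the set of nodes that reach $T$ by a directed path consisting of explored nodes. It only grows along a branch. Our assumption and Lem. A.2(b) imply, in every call,
$$An(T)\not\subseteq\mathbf L,\qquad\text{and}\qquad\mathbf E\text{ contains no v-node.}\tag{1}$$

Call an invocation of Visit *good* if $T_j\to\dots\to T_0$ is a chordless directed path in $\mathbf E$ and
$$An(T)\subseteq\mathbf Q\cup\mathbf L,\qquad An(T)\subseteq\mathbf E\cup An(T_j).\tag{2}$$
The first call is good. We show that a branch of good calls can always be extended by another good call. This contradicts finiteness of the recursion.

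*Step 3 does not return.* If $j\ge2$ and $\{T_{j-1},T_j\}$ is settled, then $T_j\to T_{j-1}$ is given. The path is then an anchor with explored nodes, and hence a certificate.

*Every parent preserves the second inclusion in (2).* By (1) and (2), $T_j$ has a parent. Let $P$ be any parent. Step 1 and the first inclusion in (2) make $P$ explored, and likewise all nodes of $Ch(P)\cap An(T_j)$. In particular, $P\in\mathbf E$. Consider the set
$$\big(\mathbf E\cap Ch(P)\cap An(T_j)\big)\cup An(P),$$
which contains $T_j$. By (1), a parent of a node in the first part equals $P$ or is adjacent to $P$. So it either lies in $An(P)$, or lies in $Ch(P)\cap An(T_j)$ and therefore in $\mathbf E$. The set is thus ancestral, and
$$An(T)\subseteq\mathbf E\cup An(P)\qquad\text{for every }P\in Pa(T_j).\tag{3}$$

*All ancestors in the pool are treated alike.* Let $P^*$ be the source of the clique $Pa(T_j)$, and put $\mathbf F=An(P^*)\setminus\{P^*\}$. By (1), (2) and (3), the set $An(T)\cap\mathbf Q$ is nonempty and contained in $\mathbf F$. Let $M$ be the moral graph of $D[An(T_j)]$. The set $\mathbf F$ is connected in $M$ and disjoint from $Pa(T_j)$.

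By (F4), $\mathbf N_j\cap An(T_j)=Pa(T_j)$. For $X\in An(T)\cap\mathbf Q$, step 5 therefore finds a separating set. This set is minimal, so by (F3) it lies in $Pa(T_j)$. Whether a subset of $Pa(T_j)$ separates $X$ from $T_j$ is decided in $M$, and the answer is the same for all $X\in\mathbf F$. So all these $X$ receive the same set $\mathbf S\subseteq Pa(T_j)$. It is nonempty because $X$ is an ancestor of $T_j$.

*They are not discarded.* Clearly $T\notin\mathbf S$, which settles the case $j=0$. Let $j\ge1$. For $i<j$, a node of $\mathbf S$ lies in $\mathbf N_i$ iff it is a parent of $T_i$. In that case it is a parent of $T_{j-1}$, by Lem. A.2(a). So it suffices to show that $\mathbf S\not\subseteq Pa(T_{j-1})$.

Take $X\in An(T)\cap\mathbf Q$, and let $M'$ be the moral graph of $D[An(T_{j-1})]$. The previous call assigned $X$ to $T_j$. Hence $T_j$ belongs to a minimal set $\mathbf S'\subseteq Pa(T_{j-1})$ that separates $X$ from $T_{j-1}$ in $M'$. Choose a path in $M'$ from $X$ to $T_{j-1}$ that avoids $\mathbf S'\setminus\{T_j\}$. The first parent of $T_{j-1}$ on this path must lie in $\mathbf S'$, so it is $T_j$.

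If $\mathbf S\subseteq Pa(T_{j-1})$, the initial part of this path joins $X$ to $T_j$ in $M'$ and avoids $\mathbf S$. By (1) and (2), the set $An(T_{j-1})\setminus An(T_j)$ has no v-node. So $M'$ arises from $M$ by repeatedly adding a node joined to a clique. Such additions do not change separation among the old nodes. Then $\mathbf S$ fails to separate $X$ from $T_j$ in $M$, a contradiction.

Thus all of $An(T)\cap\mathbf Q$ is assigned to one parent $T_{j+1}$ of $T_j$, which is adjacent to none of $T_0,\dots,T_{j-1}$. By (3), the resulting call is good. ∎

### A.5 Proof for Thm. 3.4

If $T$ is a v-node, the output is correct by Thm. 3.2 and costs $O(1)$ tests. Assume it is not. The DAG $D[\mathbf C]$ is moral, and the paths $\pi(X)$ do not depend on $\mathcal B$.

**Implementation and cost.** The v-structures on $Ball(\mathbf K,3)$ identify the v-nodes in $Ball(\mathbf K,2)$. Let $X\in\mathbf C$ be adjacent to the current connected set $\mathbf K$. By Lem. A.1(d), all shortest paths from $T$ to $X$ within $\mathbf C$ lie in $Ball(\mathbf K,2)$. So $\pi(X)$ can be computed, and liveness decided, with no further tests.

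Every initial segment of $\pi(X)$ is the path $\pi$ of its own endpoint. Hence the final $\mathbf K$ is the set of all live nodes. The algorithm uses $O(|\mathbf K|)$ tests of order at most $\Delta$. A node $X$ can be live only if $d(T,X)\le r$, and it is live with probability at most $q^{d(T,X)-1}$. This gives the cost bound.

**Correctness.** Suppose $\mathbf U=Ball(\mathbf K,3)$ is incomplete. By Lem. A.4(ii), there is a directed path in $D[\mathbf U]$ to $T$ from a node with a parent outside $\mathbf U$. Take a shortest one, and let $X$ be its second node. The nodes from $X$ onward have all their parents in $\mathbf U$, so by Lem. A.4(i) they lie in $\mathbf C$. Moreover, $X$ is at distance at least two from $\mathbf K$.

Write $\pi(X)=(X_0=T,\dots,X_k=X)$. Then $X_1$ is live and $X_{k-1}$ is not. By Lem. A.1(c), $X_{k-1}\to\dots\to X_0$. Let $X_m$ be the last live node on the path. Then $X_{m+1}\to\dots\to X_0$ is an incoming path within $\mathbf U$, so its first edge is not given, by Lem. A.4(iii). Since $X_{m+1}$ is not live, we must have $m=r$. This proves correctness for $r=\infty$.

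For finite $r$, fix a topological order. Among the nodes $Y$ for which $\pi(Y)$ has $r$ edges and is directed towards $T$, let $Y^*$ be the last. This choice does not depend on $\mathcal B$. If there is no such node, the previous paragraph shows that the algorithm never errs.

When it does err, $Y^*$ is no earlier than $X_r$. Applying Lem. A.1(a) in $D[\mathbf C]$ to $X_1,\dots,X_r$ in turn gives
$$An_{D[\mathbf C]}(T)\subseteq An(X_r)\cup Ch(X_1)\cup\dots\cup Ch(X_r).$$
So each node of $\pi(Y^*)$ is $X_r$ or a child of a live node, and $\pi(Y^*)$ lies in $\mathbf U$. By Lem. A.4(iii), $r-1$ fixed edges of this path are not given. This has probability at most $q^{r-1}$. ∎

### A.6 Proof for Thm. 3.5

**Rate $\lambda<1$.** The upper bound is Thm. 3.3. For the lower bound, take $\delta_0=(1-\lambda)/4$.

Compare the empty DAG with the DAG whose only edge is $X\to T$. Couple the two runs so that they reveal the same pairs and use the same random bits. Suppose $\{X,T\}$ is neither revealed nor tested in the run on the empty DAG. Then the two runs are identical, and one of them errs. So this event has probability at most $2\delta$, and the pair is tested on the empty DAG with probability at least $1-\lambda-2\delta\ge(1-\lambda)/2$. Summing over $X$ gives $\Omega(n)$ tests.

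**Rate $\lambda=1$.** Take $\delta_0=q^2/4$ and define
$$m=\min\{\log_bn,\ \log_{1/q}(1/\delta)\},\qquad\Phi=\sum_{0\le j\le m}(bq)^j .$$
We show that $N(n,\delta)=\Theta(\Phi)$. Evaluating the geometric sum then gives the three cases.

For the upper bound, use Thm. 3.4 with $r=\lceil\log_{1/q}(1/\delta)\rceil+1$, or with $r=\infty$ if $\delta=0$. At most $\Delta b^{j-1}$ nodes lie at distance $j\ge1$. So distances up to $\min\{r,\log_bn\}$ contribute $O(\Phi)$. Larger distances occur only if $m\ge\log_bn-2$. They then contribute at most $nq^{\log_bn}=(bq)^{\log_bn}=O(\Phi)$.

For the lower bound, take the tree $D_0$ of height $h$ from Sec. 5. For an internal node $X$ at depth $j$, fix two of its children $A$ and $A'$. Form $D_X$ by reversing the path from $T$ to $X$ and the two edges from $X$ to $A$ and $A'$. The only v-structure of $D_X$ is $A\to X\leftarrow A'$. So $T$ has a parent in every DAG equivalent to $D_X$, while it has none in $D_0$. The correct outputs differ.

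In a forest, a test depends only on the unique path, if any, between its two variables. Unless that path contains $A,X,A'$ consecutively, it has no collider in either DAG. Hence only a test whose two variables have lowest common ancestor $X$ in $D_0$ can distinguish $D_X$ from $D_0$. Charge such a test to $X$. Each test is charged to at most one node.

Couple the runs on $D_0$ and $D_X$ so that the same edges are given and the random bits agree. With probability $q^{j+2}$ no reversed edge is given, and then both runs receive the same BK. If in addition the run on $D_0$ makes no test charged to $X$, the runs are identical and one of them errs. So the run on $D_0$ makes a test charged to $X$ with probability at least $q^{j+2}-2\delta$.

This is at least $q^{j+2}/2$ for all
$$j\le J:=\min\{h-1,\ \lfloor\log_{1/q}(1/(4\delta))\rfloor-2\}.$$
Here $J\ge0$ and $J\ge m-O(1)$. The expected number of tests on $D_0$ is therefore at least
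$$\frac{q^2}{2}\sum_{j=0}^{J}(bq)^j=\Omega(\Phi).\qquad∎$$

## B Limitations and Extensions

Our results assume oracle tests and correct BK, and we have run no experiments. The constants in the test bounds grow quickly with $\Delta$, and step 1 of Visit conditions on all remaining variables. Thms. 3.1 and 3.2 have no hidden constants and need no degree bound.

Thm. 3.1 does not extend to latent confounding. Take $T\to X_1\to\dots\to X_k\to Y$ together with $T\to Y$, viewed as a maximal ancestral graph. In an equivalent graph, an arrowhead at $T$ on the edge to $Y$ would propagate through the unshielded non-colliders $T,X_1,\dots,X_k$. This would make $T$ an ancestor of $Y$, contradicting that arrowhead. So $T\to Y$ is identified.

Now delete an edge in the middle of the long path. Then $T\leftrightarrow Y$ becomes possible unless $T\to Y$ is given. For large $k$, the two graphs agree on $Ball(T,r)$, yet their correct answers differ with probability $1-\rho$, however large $r$ is.
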